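\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\numberwithin{equation}{section}

\begin{document}
\title{Sharp Bounds on the Gap between Adjacency and Modularity Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Gap between Adjacency and Modularity Eigenvalues}
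\institute{}
\maketitle

\begin{abstract}
Jiang and Meyer expand the leading modularity eigenvector of a graph in adjacency eigenvectors. Their expansion depends on the gap $\Delta=\beta_1-\sigma_2$ between the largest modularity eigenvalue and the second largest adjacency eigenvalue. This paper determines how large and how small the gap can be. We find the exact limiting region of the pairs $(\sigma_2/n,\beta_1/n)$, and we show that the maximum of $\Delta$ over connected graphs with $n$ vertices is $\varphi^{-5}n-\varphi^{-3}+O(1/n)$, where $\varphi$ is the golden ratio. At the other extreme, if both eigenvalues are simple and $\Delta=0$, then unnormalized adjacency clustering and modularity clustering coincide. We construct graphs with $0<\Delta\le n^{-cn^2}$ on which the two methods agree at exactly half of the vertices. The exponent is optimal up to the constant $c$.
\end{abstract}

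\section{Introduction}\label{sec:intro}
Spectral methods divide a graph into two clusters by attaching a matrix to the graph and reading off the signs of one eigenvector. The idea goes back to Fiedler \cite{fiedler}, who works with the Laplacian. Newman and Girvan \cite{ng} introduce modularity as a measure of the quality of a partition, and Newman \cite{newman} partitions a graph by the eigenvector of the largest eigenvalue $\beta_1$ of the modularity matrix. A third choice is the eigenvector of the second largest eigenvalue $\sigma_2$ of the adjacency matrix.

Jiang and Meyer \cite{jm} compare the last two methods. For the normalized matrices they prove that, in nondegenerate cases, the two eigenvalues and the two eigenvectors are equal; see also Bolla \cite{bolla}. For the unnormalized matrices they start from the interlacing inequalities $\sigma_2\le\beta_1\le\sigma_1$, where $\sigma_1$ is the largest adjacency eigenvalue. When both inequalities are strict, they show that the leading modularity eigenvector is proportional to
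\begin{equation}\label{eq:jm}
\sum_{i=1}^n\frac{\vu_i^T\vd}{\sigma_i-(\sigma_2+\Delta)}\,\vu_i,\qquad \Delta=\beta_1-\sigma_2 .
\end{equation}
Here $(\sigma_i,\vu_i)$ are the adjacency eigenpairs and $\vd$ is the degree vector. The gap $\Delta$ is not estimated in \cite{jm} beyond what interlacing gives.

Several authors study the position of $\beta_1$. Interlacing is also used by Van Mieghem et al.\ \cite{vm} and by Fasino and Tudisco \cite{ft1}. The latter bound $\beta_1$ through the algebraic connectivity and the extreme degrees, and in \cite{ft2} they show that $\beta_1<\sigma_1$ for connected graphs. Majstorovi\'c and Stevanovi\'c \cite{ms} and Bolla et al.\ \cite{bbccf} prove that a connected graph has $\beta_1=0$ exactly when it is complete multipartite, which is the case $\sigma_2\le0$. We know of no earlier sharp bound on $\beta_1$ in terms of $n$ and a positive $\sigma_2$. As for small gaps, Abrams et al.\ \cite{alps} construct nonsymmetric $0$-$1$ matrices with two eigenvalues at distance at most $2^{-n^2/64+o(n^2)}$. For $\Delta$, the two close eigenvalues must come from two different symmetric matrices and must lie at the top of their spectra.

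It is natural to ask how far the interlacing inequalities can be improved, and how much of the normalized equivalence survives without normalization. The first contribution of this paper is the best possible upper bound on $\beta_1/n$ in terms of $\sigma_2/n$. It shows that the largest gap is about $0.09017n$, and that $\beta_1$ can reach, but not exceed, $(\frac12+o(1))\sqrt{n\sigma_2}$ when $\sigma_2=o(n)$. The second contribution is to determine how close $\beta_1$ and $\sigma_2$ must be before the two clustering methods are forced to agree. The answer is $n^{-\Theta(n^2)}$, and at that distance each cluster of one method can still be cut in half by the other.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:large} treats the largest gap, and Section~\ref{sec:small} treats the smallest gap and its effect on clustering. Numerical examples are listed in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

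\section{Preliminaries}\label{sec:prelim}
Unless stated otherwise, $G$ is a simple connected graph with $n\ge3$ vertices and $m$ edges. We write $\ve$ for an all-ones vector, $\ve_X$ for the indicator vector of a set $X$, and $\|\cdot\|$ for the 2-norm. If $\bA$ is the adjacency matrix and $\vd=\bA\ve$, the modularity matrix is
\begin{equation}
\bM=\bA-\frac{\vd\vd^T}{2m}.
\end{equation}
The eigenvalues of $\bA$ are $\sigma_1\ge\cdots\ge\sigma_n$, with orthonormal eigenvectors $\vu_1,\dots,\vu_n$, where $\vu_1$ is positive. The eigenvalues of $\bM$ are $\beta_1\ge\cdots\ge\beta_n$, and $\vm_1$ is a unit eigenvector for $\beta_1$. \emph{Adjacency clustering} splits the vertices by the signs of $\vu_2$, and \emph{modularity clustering} splits them by the signs of $\vm_1$. We put
$$\Delta=\beta_1-\sigma_2,\qquad \varphi=\frac{1+\sqrt5}{2}.$$

Minimizing a quadratic in $t$ gives
\begin{equation}\label{eq:min}
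\vx^T\bM\vx=\min_{t\in\mathbb{R}}\,(\vx-t\ve)^T\bA(\vx-t\ve).
\end{equation}
Since $\bM\ve=\mathbf{0}$, we have $\beta_1\ge0$ and
\begin{equation}\label{eq:rayleigh}
\vx^T\bM\vx\le\beta_1\Big(\|\vx\|^2-\frac{(\ve^T\vx)^2}{n}\Big).
\end{equation}

If $\vx^T\bM\vx>0$, then by \eqref{eq:min} the matrix $\bA$ is positive definite on the plane spanned by $\vx$ and $\ve$. Hence $\sigma_2\le0$ implies $\beta_1=0$. In that case $\Delta\le1$, because a graph containing an edge has $\sigma_2\ge-1$. We also use Hong's bound $\sigma_2\le n/2-1$ \cite{hong}.

\section{Dominant Eigenvalues of Modularity and Adjacency Matrices}\label{sec:large}
In this section we bound $\beta_1$ from above in terms of $\sigma_2$ and show that the bound cannot be lowered. We first recall the interlacing theorem for rank-one modifications \cite{bns}, which is the starting point of \cite{jm}.

\begin{theorem}\label{thm:interlace}
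Let $\mathbf{P}$ be real symmetric with eigenvalues $s_1\ge\cdots\ge s_n$, and let $\mathbf{P}-\mathbf{v}\mathbf{v}^T$ have eigenvalues $\tilde s_1\ge\cdots\ge\tilde s_n$. Then $s_1\ge\tilde s_1\ge s_2\ge\cdots\ge s_n\ge\tilde s_n$.
\end{theorem}

In particular $\sigma_2\le\beta_1\le\sigma_1$. The next theorem replaces the upper bound $\sigma_1$ by a weighted harmonic mean of $\sigma_1$ and $\sigma_2$. The weight is estimated through the sum of the entries of $\vu_1$, as in the work of Wilf \cite{wilf} on the clique number.

\begin{theorem}\label{thm:bound}
If $\sigma_2>0$, then
\begin{equation}\label{eq:bound}
\beta_1\le\frac{n\sigma_1\sigma_2}{\max\{\,2m,\ n\sigma_2+(\sigma_1-\sigma_2)(\sigma_1+1)\,\}}.
\end{equation}
In particular,
\begin{equation}\label{eq:finite}
\frac{n}{\beta_1}\ \ge\ \frac{n-1}{\sigma_1}+\frac{\sigma_1+1}{\sigma_2}-1\ \ge\ 2\sqrt{\frac{n-1}{\sigma_2}}+\frac1{\sigma_2}-1 .
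\end{equation}
\end{theorem}
\begin{proof}
Let $\bB=\sigma_2\bI+(\sigma_1-\sigma_2)\vu_1\vu_1^T$. Then $\bB$ is positive definite and $\bB-\bA$ is positive semidefinite. By \eqref{eq:min},
$$
\vx^T\bM\vx\le\min_t\,(\vx-t\ve)^T\bB(\vx-t\ve)=\vx^T\bN\vx,
\qquad \bN=\bB-\frac{\bB\ve\ve^T\bB}{\ve^T\bB\ve}.
$$
Choose a plane that contains $\ve$ and $\vu_1$. It is invariant under $\bB$ and $\bN$, and $\bN$ acts as $\sigma_2\bI$ on its orthogonal complement. In an orthonormal basis of the plane that begins with $\ve/\sqrt n$, the restrictions of $\bB$ and $\bN$ are
$$
\begin{pmatrix}w&y\\ y&v\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}0&0\\0&v-y^2/w\end{pmatrix},
\qquad w=\frac{\ve^T\bB\ve}{n}.
$$
The first matrix has eigenvalues $\sigma_1$ and $\sigma_2$, so $v-y^2/w=\sigma_1\sigma_2/w$. This number is at least $\sigma_2$, because $w\le\sigma_1$. It is therefore the largest eigenvalue of $\bN$, and
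$$\beta_1\le\frac{n\sigma_1\sigma_2}{\ve^T\bB\ve}.$$

We estimate the denominator in two ways. First, $\ve^T\bB\ve\ge\ve^T\bA\ve=2m$. Second, $\bA+\bI\le\ve\ve^T$ entrywise and $\vu_1$ is positive, so $(\ve^T\vu_1)^2\ge\sigma_1+1$ and
$$\ve^T\bB\ve\ge n\sigma_2+(\sigma_1-\sigma_2)(\sigma_1+1).$$
This proves \eqref{eq:bound}. The first inequality of \eqref{eq:finite} is a rearrangement of the second estimate. The other follows from the inequality of arithmetic and geometric means. \qed
\end{proof}

The extremal examples consist of a clique and a regular graph of smaller degree. Let $k\ge2$, and let $r$ be even with $2\le r\le n-k-1$. Let $R$ be the $r$-regular graph on the integers modulo $n-k$ in which two vertices are adjacent if they differ by one of $\pm1,\dots,\pm r/2$. Take $R$ together with a disjoint clique $K$ on $k$ vertices, delete the edge $\{0,1\}$ of $R$, and join $0$ to one vertex $v$ of $K$. We call the resulting connected graph $L(n,k,r)$. For $r=2$ it is a lollipop, that is, a clique with a pendant path.

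\begin{lemma}\label{lem:example}
The graph $L(n,k,r)$ satisfies $\sigma_2\le r$ and
\begin{equation}\label{eq:example}
\beta_1\ge n\Big(\frac{n-1}{k-1}+\frac kr-1\Big)^{-1}-\frac{2n}{k(n-k)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bA_R$ be the adjacency matrix of $R$, and let $\vx_K$ and $\vx_R$ be the two parts of a vector $\vx$. If $\ve_K^T\vx=0$, then
\begin{equation*}
\begin{split}
\vx^T\bA\vx&=-\|\vx_K\|^2+2x_vx_0+\vx_R^T\bA_R\vx_R-2x_0x_1\\
&\le x_0^2+\vx_R^T\bA_R\vx_R-2x_0x_1 .
\end{split}
\end{equation*}
The last expression is the quadratic form of a nonnegative symmetric matrix with row sums at most $r$. Thus $\vx^T\bA\vx\le r\|\vx\|^2$ on a hyperplane, and $\sigma_2\le r$.

Put $X=k(k-1)$ and $Y=r(n-k)$. The degrees sum to $X+1$ on $K$ and to $Y-1$ elsewhere, and one edge leaves $K$. Hence
$$\ve_K^T\bM\ve_K=\frac{(X+1)(Y-1)}{X+Y}-1\ge\frac{XY}{X+Y}-2 .$$
By \eqref{eq:rayleigh}, $\beta_1$ is at least $n/(k(n-k))$ times this quantity, which is \eqref{eq:example}. \qed
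\end{proof}

We can now describe all pairs $(\sigma_2/n,\beta_1/n)$ that occur in the limit. Define
\begin{equation}
\Phi(s)=
\begin{cases}
\dfrac{\sqrt s}{2-\sqrt s}&\text{if }0\le s\le\varphi^{-2},\\[3mm]
\dfrac{s(1-s)}{s^2+(1-s)^2}&\text{if }\varphi^{-2}\le s\le\frac12 .
\end{cases}
\end{equation}
The two expressions agree at $\varphi^{-2}$, which is the solution of $\sqrt s=1-s$.

\begin{theorem}\label{thm:region}
If $\sigma_2>0$, then
$$\sigma_2\le\beta_1\le n\,\Phi(\sigma_2/n).$$
Conversely, whenever $0\le s\le\frac12$ and $s\le b\le\Phi(s)$, there are connected graphs with $n\to\infty$, $\sigma_2/n\to s$ and $\beta_1/n\to b$.
\end{theorem}
\begin{proof}
Write $a=\sigma_1/n$, $s=\sigma_2/n$ and $b=\beta_1/n$. Since $2m=\operatorname{tr}\bA^2\ge\sigma_1^2+\sigma_2^2$, the two terms of the maximum in \eqref{eq:bound} give
\begin{equation}\label{eq:two}
\frac1b\ge\frac as+\frac sa
\qquad\text{and}\qquad
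\frac1b\ge\psi(a):=\frac1a+\frac as-1 .
\end{equation}
The function $\psi$ decreases on $(0,\sqrt s\,]$ and has minimum $\psi(\sqrt s)=2/\sqrt s-1$. This settles the case $s\le\varphi^{-2}$. Now let $\varphi^{-2}\le s\le\frac12$, so that $s\le1-s\le\sqrt s$. If $a\le1-s$, then
$$\frac1b\ge\psi(1-s)=\frac{1-s}{s}+\frac{s}{1-s}=\frac1{\Phi(s)}.$$
If $a\ge1-s$, the first inequality of \eqref{eq:two} gives the same bound, since $a/s+s/a$ increases for $a\ge s$.

For the converse, fix $0<s<\frac12$ and $s<a<\min\{\sqrt s,1-s\}$. Consider $L(n,k,r)$ with $k=\lfloor an\rfloor$ and $r=2\lfloor sn/2\rfloor$. It differs from the disjoint union of $K$ and $R$ in two edges, so Weyl's inequalities give $\sigma_1=an+O(1)$ and $\sigma_2=sn+O(1)$. By \eqref{eq:example} and \eqref{eq:two}, $\beta_1/n\to1/\psi(a)$. As $a$ runs through its interval, $1/\psi(a)$ runs through $(s,\Phi(s))$. The remaining points are obtained because the set of limits is closed. \qed
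\end{proof}

The finite inequality \eqref{eq:finite} is accurate enough to give the largest gap with an error that tends to zero.

\begin{theorem}\label{thm:max}
The maximum of $\Delta$ over all connected graphs with $n$ vertices is
$$\varphi^{-5}n-\varphi^{-3}+O(1/n).$$
\end{theorem}
\begin{proof}
We may assume that $n$ is large and $\sigma_2>0$. Put $N=n-1$ and $\sigma_2=Nt^2$, where $0<t<1$. By \eqref{eq:finite},
$$\Delta\le F(t):=n\Big(\frac2t-1+\frac1{Nt^2}\Big)^{-1}-Nt^2 .$$
If $t\le\frac1{10}$, then $F(t)\le n/19$, which is less than the stated value. Uniformly for $\frac1{10}\le t\le1$,
$$F(t)=NP(t)+Q(t)+O(1/n),$$
where
$$P(t)=\frac t{2-t}-t^2,\qquad Q(t)=\frac t{2-t}-\frac1{(2-t)^2}.$$
The derivative
$$P'(t)=\frac{2(1-t)(1-3t+t^2)}{(2-t)^2}$$
has one zero in $(0,1)$, namely $t_0=\varphi^{-2}$. This zero is simple, and the sign changes there from positive to negative. Hence $P(t)\le P(t_0)-c_1(t-t_0)^2$ on $[0,1]$ for some $c_1>0$. As $Q$ is Lipschitz, it follows that
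$$F(t)\le NP(t_0)+Q(t_0)+O(1/n),$$
with equality when $t=t_0+O(1/n)$. Using $2-t_0=\varphi$, we find $P(t_0)=\varphi^{-5}$ and $Q(t_0)=-\varphi^{-4}$. Thus $NP(t_0)+Q(t_0)=\varphi^{-5}n-\varphi^{-3}$.

For the lower bound, choose an even $r=Nt_0^2+O(1)$ and an integer $k=\sqrt{Nr}+O(1)$. Then $t=\sqrt{r/N}=t_0+O(1/n)$, and
$$\frac N{k-1}+\frac{k-1}r-\frac2t=\frac{(k-1-\sqrt{Nr})^2}{(k-1)r}=O(1/n^2).$$
By Lemma~\ref{lem:example}, the graph $L(n,k,r)$ has $\Delta\ge F(t)-O(1/n)$. \qed
\end{proof}

The bound also remains sharp when $\sigma_2$ is much smaller than $n$.

\begin{corollary}\label{cor:sparse}
Let $r=r(n)$ be even, with $2\le r=o(n)$. The maximum of $\beta_1$ over connected graphs with $n$ vertices and $\sigma_2\le r$ is $(\frac12+o(1))\sqrt{nr}$.
\end{corollary}
\begin{proof}
The upper bound follows from \eqref{eq:finite}. The lower bound follows from Lemma~\ref{lem:example} with $k=\lceil\sqrt{nr}\,\rceil$. \qed
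\end{proof}

For instance, a lollipop whose clique has about $\sqrt{2n}$ vertices has $\sigma_2\le2$ and $\beta_1\sim\sqrt{n/2}$. So two eigenvalues that normalization makes equal can differ by a factor of order $\sqrt n$ without it.

\section{Unnormalized Adjacency and Modularity Clustering}\label{sec:small}
We now turn to small gaps. The coefficient of $\vu_2$ in \eqref{eq:jm} has denominator $-\Delta$, so one may expect a small gap to make the two clustering methods agree. The following theorem says how small the gap has to be.

\begin{theorem}\label{thm:small}
\begin{enumerate}
\item[(a)] If $\Delta\le n^{-4n^2}$, then $\Delta=0$. If in addition $\sigma_2$ and $\beta_1$ are simple eigenvalues, then $\vm_1=\pm\vu_2$.
\item[(b)] There is a constant $c>0$ such that, for infinitely many $n$, some connected graph with $n$ vertices has the following properties. The eigenvalues $\sigma_2$ and $\beta_1$ are simple, and
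$$0<\Delta\le n^{-cn^2}.$$
The vectors $\vu_2$ and $\vm_1$ are orthogonal, have no zero entries, and agree in sign at exactly $n/2$ vertices. Each adjacency cluster meets each modularity cluster in $(n\pm2)/4$ vertices.
\end{enumerate}
\end{theorem}

Part (a) is a standard integrality argument in the spirit of Mahler \cite{mahler}, and we prove it first.

\begin{proof}[of part (a)]
The matrix $2m(\bM\otimes\bI-\bI\otimes\bA)$ has integer entries, so the product of its nonzero eigenvalues is a nonzero integer. Its $n^2$ eigenvalues are the numbers $2m(\beta_i-\sigma_j)$. Since $\|\bA\|\le n$ and $\|\bM\|\le2n$, they have absolute value at most $3n^3\le n^4$. If $\Delta>0$, we get $2m\Delta\ge n^{-4(n^2-1)}$, and hence $\Delta>n^{-4n^2}$.

If $\Delta=0$, then
$$0=\vu_2^T(\bA-\bM)\vm_1=\frac{(\vd^T\vu_2)(\vd^T\vm_1)}{2m}.$$
So one of the two vectors is orthogonal to $\vd$, and it is an eigenvector of both $\bA$ and $\bM$ for the eigenvalue $\sigma_2=\beta_1$. Simplicity gives $\vm_1=\pm\vu_2$. \qed
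\end{proof}

For part (b) we build a signed graph consisting of a clique and a chain. The first half of the chain places an eigenvalue $\mu$ within $n^{-\Omega(n)}$ of an integer $\theta$. Each link of the second half then multiplies the eigenvector by a factor smaller than $|\mu-\theta|$. Raising an exponentially small number to a high power in this way is the idea behind Mignotte's polynomials \cite{mignotte}, which are also used in \cite{alps}. The signs are removed by a 2-lift, as in Bilu and Linial \cite{bl}. Finally, we join two copies of the lift so that $\vu_2$ is antisymmetric and $\vm_1$ is symmetric.

\subsection{The Construction}
Let $p$ be a sufficiently large power of two, and put
$$\theta=p+1,\qquad \ell=p/2048 .$$
All asymptotic notation in this section refers to $p\to\infty$. Let $U$ be the set of the following $3p+3\ell+2$ vertices:
\begin{itemize}
\item a set $W$ of $p+2$ vertices, one of which is called $h_0$;
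\item vertices $h_1,\dots,h_{2\ell}$ and $y_{\ell+1},\dots,y_{2\ell}$;
\item two sets $Y_0$ and $Y_1$ of $p$ vertices each.
\end{itemize}
For $1\le j\le2\ell$, let $\vw_j$ be the vector on $Y_0\cup Y_1$ that equals the $j$th row of a fixed Hadamard matrix of order $p$ on $Y_{j\bmod2}$ and is zero on the other set. These vectors are mutually orthogonal, and $\|\vw_j\|^2=p$. Define a symmetric matrix $\bT$ on $U$ whose nonzero entries, up to symmetry, are
\begin{align*}
&\bT(u,v)=1&&\text{for distinct }u,v\in W,\\
&\bT(h_{j-1},y)=\bT(h_j,y)=\vw_j(y)&&\text{for }1\le j\le2\ell,\ y\in Y_{j\bmod2},\\
&\bT(h_{j-1},y_j)=\bT(h_j,y_j)=1&&\text{for }\ell<j\le2\ell,\\
&\bT(h_{j-1},h_j)=-1&&\text{for }\ell<j\le2\ell,\\
&\bT(h_0,h_0)=\bT(h_\ell,h_\ell)=-1 .
\end{align*}
We write $|\bT|$ for the entrywise absolute value of $\bT$.

The graph $H$ has two vertices $v^+,v^-$ for each $v\in U$, and one further vertex $o$. It has the edges $u^+v^+$ and $u^-v^-$ when $\bT(u,v)=1$, and the edges $u^+v^-$ and $u^-v^+$ when $\bT(u,v)=-1$. A diagonal entry $-1$ gives the single edge $v^+v^-$. The vertex $o$ is adjacent only to $h_{2\ell}^+$.

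The graph $G$ consists of two copies of $H$, together with all edges between the two copies of $W^+\cup W^-$. It is simple and connected, and it has $n=12p+12\ell+10$ vertices. In particular $H$ has at most $8p$ vertices.

On $H$, put $\va=\ve_{W^+}-\ve_{W^-}$ and $\vb=\ve_{W^+}+\ve_{W^-}$. These vectors are orthogonal and have squared norm $2p+4$. The adjacency matrices of $H$ and $G$ can be written as
$$\bA_H=\tfrac12(\va\va^T+\vb\vb^T)+\bE,\qquad
\bA=\begin{pmatrix}\bA_H&\vb\vb^T\\ \vb\vb^T&\bA_H\end{pmatrix}.$$
The edges that come from the $\vw_j$ form a bipartite graph with degrees at most $2p$ on one side and $2\ell$ on the other. Its norm is at most $\sqrt{4p\ell}<p/22$. The rest of $\bE$ has absolute row sums at most $5$. The same reasoning applies on $U$, so
\begin{equation}\label{eq:norms}
\|\bE\|\le p/20,\qquad \big\|\,|\bT|-\ve_W\ve_W^T\big\|\le p/20 .
\end{equation}

The degree vector of $G$ has the form $(\vd_+,\vd_+)$. On vectors $(\vx,-\vx)$, both $\bA$ and $\bM$ therefore act as
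$$\bS=\bA_H-\vb\vb^T=\tfrac12(\va\va^T-\vb\vb^T)+\bE .$$
On vectors $(\vx,\vx)$ they act as
$$\bA_+=\bS+2\vb\vb^T\qquad\text{and}\qquad \bM_+=\bA_+-\frac{\vd_+\vd_+^T}{m},$$
respectively, where $\vd_+=\bA_+\ve$ and $\ve^T\vd_+=m$. By \eqref{eq:norms} and Weyl's inequalities, exactly one eigenvalue of $\bS$, counted with multiplicity, exceeds $p/20$. Call it $\mu$, let $\vz$ be a unit eigenvector for it, and put $\zeta=\vz(o)$.

\subsection{The Two Eigenvectors}
Part (b) follows from two lemmas. The first describes $\vz$, and the second describes the leading eigenvector of $\bM_+$.

\begin{lemma}\label{lem:z}
We have $|\mu-\theta|\le p^{1-\ell}$, and the following statements hold.
\begin{enumerate}
\item[(i)] $0<|\zeta|\le p^{-\ell^2}$.
\item[(ii)] For every $v\in U$, the entries $\vz(v^+)$ and $\vz(v^-)$ have opposite signs and absolute value at least $|\zeta|$.
\item[(iii)] $|\ve^T\vz-\zeta|\le4|\zeta|/\sqrt p$ and $0<|\vb^T\vz|\le4|\zeta|/\sqrt p$.
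\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Reduction to the chain.} Let $\lambda>p$, let $\vg$ be a vector on $U$, and write $g_j=\vg(h_j)$. The vector $(\lambda\bI-\bT)\vg$ vanishes outside $\{h_0,\dots,h_{2\ell}\}$ if and only if
\begin{equation}\label{eq:eliminate}
\begin{gathered}
\vg(v)=\frac{g_0}{\lambda-p}\quad(v\in W\setminus\{h_0\}),\qquad
\vg(y_j)=\frac{g_{j-1}+g_j}{\lambda},\\
\vg|_{Y_0\cup Y_1}=\frac1\lambda\sum_{j=1}^{2\ell}(g_{j-1}+g_j)\vw_j .
\end{gathered}
\end{equation}
In that case, by the orthogonality of the $\vw_j$, its entry at $h_j$ is
\begin{equation}\label{eq:chain}
(\lambda-c_j)g_j-t_jg_{j-1}-t_{j+1}g_{j+1}.
\end{equation}
Here $t_0=t_{2\ell+1}=0$, and
$$
t_j=\begin{cases}p/\lambda&(1\le j\le\ell),\\ \theta/\lambda-1&(\ell<j\le2\ell),\end{cases}
\qquad
c_j=\begin{cases}
\theta/(\lambda-p)-1+p/\lambda&(j=0),\\
2p/\lambda&(0<j<\ell),\\
(p+\theta)/\lambda-1&(j=\ell),\\
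2\theta/\lambda&(\ell<j<2\ell),\\
\theta/\lambda&(j=2\ell).
\end{cases}
$$
For $\lambda=\theta$, the entries with $j=0$, $0<j<\ell$ and $j=\ell$ are, respectively,
\begin{equation}\label{eq:theta}
\frac{g_0-pg_1}{\theta},\qquad
\frac{(p^2+1)g_j-pg_{j-1}-pg_{j+1}}{\theta},\qquad
\frac{(p^2+p+1)g_\ell-pg_{\ell-1}}{\theta}.
\end{equation}

\emph{Location of $\mu$.} Define $\vg^*$ by $g_j^*=p^{-j}$ for $j<\ell$, by $g_j^*=0$ for $j\ge\ell$, and by \eqref{eq:eliminate} with $\lambda=\theta$. By \eqref{eq:chain} and \eqref{eq:theta}, the vector $(\theta\bI-\bT)\vg^*$ vanishes except at $h_{\ell-1}$ and $h_\ell$, where its entries have absolute value at most $p^{1-\ell}$. Also $\|\vg^*\|\ge\sqrt p$. Put $\vz^*(v^\pm)=\pm\vg^*(v)$ and $\vz^*(o)=0$. Then
$$\|(\theta\bI-\bS)\vz^*\|\le p^{1-\ell}\|\vz^*\|.$$
So $\bS$ has an eigenvalue within $p^{1-\ell}$ of $\theta$, and this eigenvalue must be $\mu$. In particular $p<\mu<p+2$, and $\tau=\theta/\mu-1$ satisfies $|\tau|\le p^{-\ell}$.

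\emph{Proof of (i).} From now on let
$$\vf(v)=\vz(v^+)+\vz(v^-),\qquad \vg(v)=\vz(v^+)-\vz(v^-),$$
and let $\boldsymbol{\delta}$ be the indicator vector of $h_{2\ell}$. The equation $\bS\vz=\mu\vz$ becomes
\begin{equation}\label{eq:fg}
\begin{gathered}
(\mu\bI-\bT)\vg=\zeta\boldsymbol{\delta},\qquad
(\mu\bI-|\bT|+2\ve_W\ve_W^T)\vf=\zeta\boldsymbol{\delta},\\
2\mu\zeta=\vf(h_{2\ell})+g_{2\ell}.
\end{gathered}
\end{equation}
By \eqref{eq:norms}, every eigenvalue of the matrix acting on $\vf$ is at least $p/2$. The second and third equations thus give
\begin{equation}\label{eq:fsmall}
\|\vf\|\le2|\zeta|/p,\qquad |g_{2\ell}|\ge p|\zeta| .
\end{equation}
We may therefore write $\zeta=\varepsilon g_{2\ell}$ with $|\varepsilon|\le1/p$. Take $\lambda=\mu$ and replace $c_{2\ell}$ by $c_{2\ell}+\varepsilon$. Then \eqref{eq:eliminate} holds, and \eqref{eq:chain} vanishes for every $j$. For $j\ge1$ we have $|c_j|\le3$ and $|t_j|\le1$. Downward induction on $j$ gives
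\begin{equation}\label{eq:decay}
g_j=\frac{t_j}{\rho_j}\,g_{j-1},\qquad \rho_j\ge\mu-4\ge\frac p2\qquad(1\le j\le2\ell),
\end{equation}
where $\rho_{2\ell}=\mu-c_{2\ell}$ and $\rho_j=\mu-c_j-t_{j+1}^2/\rho_{j+1}$.

If $g_0=0$, then \eqref{eq:decay}, \eqref{eq:eliminate} and \eqref{eq:fsmall} give $\vz=\mathbf{0}$. So $g_0\ne0$. Suppose next that $\tau=0$, that is, $\mu=\theta$. Then all the expressions in \eqref{eq:theta} vanish. The first two force $g_j=p^{-j}g_0$ for $j\le\ell$. The third then equals $g_\ell$, which is not zero. This contradiction shows that $\tau\ne0$.

It follows from \eqref{eq:decay} that $0<|g_{2\ell}|\le|\tau|^\ell|g_\ell|\le2p^{-\ell^2}$. With \eqref{eq:fsmall} this gives $|\zeta|\le p^{-\ell^2}$. If $\zeta$ were zero, \eqref{eq:fsmall} and \eqref{eq:fg} would give $\vf=\mathbf{0}$ and $g_{2\ell}=0$. Hence $\zeta\ne0$.

\emph{Proof of (ii).} By \eqref{eq:decay}, $|g_{j-1}|\ge\frac p2|g_j|$ for all $j\ge1$. So $|\vg(v)|\ge|g_{2\ell}|/2$ at every $h_j$ and, by \eqref{eq:eliminate}, on $W$. At any other vertex, \eqref{eq:eliminate} shows that $\mu\vg(v)$ is a signed sum of at least two $g_j$ with distinct indices. The term with the least index dominates, so $\mu|\vg(v)|\ge\frac p4|g_{2\ell}|$. In all cases
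$$|\vg(v)|\ge|g_{2\ell}|/8\ge p|\zeta|/8 .$$
Since $\vz(v^\pm)=(\vf(v)\pm\vg(v))/2$ and $|\vf(v)|\le2|\zeta|/p$, statement (ii) follows.

\emph{Proof of (iii).} We have $\ve^T\vz=\zeta+\ve^T\vf$ and $\vb^T\vz=\ve_W^T\vf$. As $|U|\le4p$, both upper bounds follow from \eqref{eq:fsmall} and the Cauchy--Schwarz inequality.

Suppose that $\ve_W^T\vf=0$, so that $(\mu\bI-|\bT|)\vf=\zeta\boldsymbol{\delta}$. At $v\in W\setminus\{h_0\}$ this equation reads $(\mu+1)\vf(v)=0$. Since $\vf$ sums to zero on $W$, it vanishes on all of $W$. The principal submatrix of $|\bT|$ on $U\setminus W$ is nonnegative and irreducible, and its norm is at most $p/20<\mu$. By the Neumann series, $\vf/\zeta$ is strictly positive on $U\setminus W$. But the equation at $h_0$ says that $\vf$ sums to zero on $Y_1$. This is a contradiction, so $\vb^T\vz\ne0$. \qed
\end{proof}

\begin{lemma}\label{lem:x}
The largest eigenvalue $\beta$ of $\bM_+$ is simple, and
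$$0<\beta-\mu=O(\sqrt p\,|\zeta|).$$
It has an eigenvector $\vx$ whose entries are nonzero and have the same signs as those of $\vz$.
\end{lemma}
\begin{proof}
Write $\kappa=\vb^T\vz$ and $B=\vb^T\vb=\vb^T\ve=2p+4$.

We first bound the second largest eigenvalue of $\bM_+$. Let $\mathbf{v}$ be a unit vector orthogonal to $\vz$, and put $\vy=\mathbf{v}-t\ve$ with $t=\vb^T\mathbf{v}/B$. Then $\vb^T\vy=0$ and $|t|\le B^{-1/2}$. So $\|\vy\|\le3$ and, by Lemma~\ref{lem:z}, $|\vz^T\vy|=|t\,\ve^T\vz|\le|\zeta|$. Identity \eqref{eq:min} also holds for $\bM_+$ and $\bA_+$, and it gives
$$\mathbf{v}^T\bM_+\mathbf{v}\le\vy^T\bA_+\vy=\vy^T\bS\vy\le\mu\zeta^2+\frac{9p}{20}\le\frac p2 .$$
Hence at most one eigenvalue of $\bM_+$, counted with multiplicity, exceeds $p/2$.

Next,
$$(\bM_+-\mu\bI)\vz=2\kappa\vb-\frac{\vd_+^T\vz}{m}\,\vd_+,\qquad
\vd_+^T\vz=\mu\,\ve^T\vz+2\kappa B=O(p|\zeta|).$$
Since $\|\vd_+\|=O(p^{3/2})$ and $m\ge p^2$, we get
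\begin{equation}\label{eq:residual}
\|(\bM_+-\mu\bI)\vz\|=O(\sqrt p\,|\zeta|).
\end{equation}
So $\bM_+$ has an eigenvalue within $O(\sqrt p\,|\zeta|)$ of $\mu$. This eigenvalue is $\beta$, and it is simple. Let $\vx$ be the orthogonal projection of $\vz$ onto its eigenspace. All other eigenvalues are at distance at least $p/2$ from $\mu$, so \eqref{eq:residual} gives
$$\|\vz-\vx\|=O(|\zeta|/\sqrt p)<|\zeta| .$$
Every entry of $\vz$ has absolute value at least $|\zeta|$, so $\vx$ has the stated signs.

It remains to show that $\beta>\mu$. Suppose instead that $\beta\le\mu$, and consider the quadratic form
$$q(\vy)=\vy^T(\bA_+-\mu\bI)\vy+\frac{\mu}{n/2}(\ve^T\vy)^2 .$$
Since $\bM_+\ve=\mathbf{0}$, the analogue of \eqref{eq:rayleigh} for $\bM_+$ shows that $q\le0$ on the hyperplane $\vd_+^T\vy=0$. On the other hand, $(\bA_+-\mu\bI)\vz=2\kappa\vb$, and
$$\vb^T(\bA_+-\mu\bI)\vb\ge B\Big(\frac32B-\frac p{20}-\mu\Big)\ge\frac{B^2}2 .$$
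For $\vy=s\vz+t\vb$, put $\xi=s\,\ve^T\vz$ and $\eta=Bt$. Using $\mu/(n/2)\ge1/8$, we obtain
$$q(\vy)\ge\frac{\eta^2}2+\frac{(\xi+\eta)^2}8-4\,\frac{|\kappa|}{|\ve^T\vz|}\,|\xi\eta| .$$
By Lemma~\ref{lem:z}, $\ve^T\vz\ne0$ and $|\kappa|/|\ve^T\vz|=O(p^{-1/2})$. For large $p$, the right side is therefore positive whenever $(s,t)\ne(0,0)$. Thus $q$ is positive definite on a plane. This is impossible, because the plane meets the hyperplane in a nonzero vector. \qed
\end{proof}

\begin{proof}[of part (b) of Theorem~\ref{thm:small}]
The spectrum of $\bA$ is the union of those of $\bS$ and $\bA_+$. We claim that $\mu$ is not an eigenvalue of $\bA_+$. Indeed, if $\bA_+\vy=\mu\vy$, then
$$0=\vz^T(\bA_+-\mu\bI)\vy=2(\vb^T\vz)(\vb^T\vy).$$
By Lemma~\ref{lem:z}(iii), $\vb^T\vy=0$. Hence $\bS\vy=\mu\vy$, so $\vy$ is a multiple of $\vz$ that is orthogonal to $\vb$. This forces $\vy=\mathbf{0}$.

By Theorem~\ref{thm:interlace}, $\mu$ now lies strictly between the two largest eigenvalues of $\bA_+$. So $\sigma_2=\mu$ is simple, and $\vu_2$ is proportional to $(\vz,-\vz)$. The spectrum of $\bM$ is the union of those of $\bS$ and $\bM_+$. By Lemma~\ref{lem:x}, $\beta_1=\beta$ is simple, and $\vm_1$ is proportional to $(\vx,\vx)$. Since $p\le n\le13p$ and $\ell=p/2048$, the two lemmas give
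$$0<\Delta=O\big(p^{1/2-\ell^2}\big)\le n^{-cn^2}$$
for an absolute constant $c>0$.

The vectors $(\vz,-\vz)$ and $(\vx,\vx)$ are orthogonal and have no zero entries. Their signs agree on the first copy of $H$ and disagree on the second. By Lemma~\ref{lem:z}(ii), the numbers of positive and negative entries of $\vz$ differ by exactly one. So each of the four sign combinations occurs at $(n\pm2)/4$ vertices. \qed
\end{proof}

Consecutive values of $n$ in the construction differ by a factor less than two. The least positive value of $\Delta$ over connected graphs with at most $n$ vertices is therefore $n^{-\Theta(n^2)}$. The graphs satisfy $\sigma_2<\beta_1<\sigma_1$, so the expansion \eqref{eq:jm} applies to them. Its term with denominator $-\Delta$ vanishes, because $\vu_2^T\vd=0$.

\section{Examples}\label{sec:examples}
The bounds of Section~\ref{sec:large} are already close for graphs of moderate size. Table~\ref{tab} compares the lower bound \eqref{eq:example} for $L(n,k,r)$ with the upper bound that \eqref{eq:finite} gives for every connected graph with $n$ vertices and $\sigma_2\le r$. The entries are evaluations of these two formulas, rounded outward.

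\begin{table}[ht]
\centering
\caption{Bounds on $\beta_1$ for the graphs $L(n,k,r)$, all of which have $\sigma_2\le r$.}\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{|r|r|r|r|r|}
\hline
$n$ & $k$ & $r$ & Lower bound & Upper bound\\
\hline
100 & 38 & 14 & 22.69 & 22.78\\
1000 & 383 & 146 & 235.92 & 235.94\\
10000 & 3819 & 1458 & 2359.46 & 2359.47\\
\hline
100 & 15 & 2 & 7.21 & 7.37\\
1000 & 46 & 2 & 22.57 & 22.63\\
10000 & 142 & 2 & 70.95 & 70.97\\
\hline
\end{tabular}
\end{table}

The first three rows use the parameters of Theorem~\ref{thm:max}, and the last three are lollipops. For comparison, interlacing only bounds $\beta_1$ by $\sigma_1$, which is at least $k-1$ in every row.

\section{Conclusion}\label{sec:conclusion}
Both extremes of the gap $\Delta$ in the expansion of Jiang and Meyer have been determined. The interlacing inequality $\beta_1\ge\sigma_2$ has the sharp converse $\beta_1\le n\Phi(\sigma_2/n)$, and every value between the two bounds occurs in the limit. The largest gap is $\varphi^{-5}n-\varphi^{-3}+O(1/n)$. It is attained, up to the error term, by a clique on about $\varphi^{-2}n$ vertices attached to a nearly regular graph of degree about $\varphi^{-4}n$. The smallest positive gap is $n^{-\Theta(n^2)}$, and at that scale adjacency clustering and modularity clustering can still disagree at half of the vertices. We have not determined the best constant in this exponent.

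\end{document}
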